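# Substitution, Random Utility and Price Equilibrium in the Cross Moment Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cross Moment (CMM) model obtains choice probabilities from the means and covariances of the utilities by convex optimization, and was proposed as a tractable alternative to Multinomial Probit. Its underlying distribution changes with the means, so it need not behave like the demand of a fixed population. We determine when it does, assuming only that the covariance matrix is positive definite. The alternatives are substitutes at all mean utilities if and only if the variances of the utility differences are the effective resistances of an electrical network. The same condition is necessary and sufficient for regularity, and for a distribution-free form of the Sudakov–Fernique inequality. With four or more alternatives, the model is never an additive random utility model.

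The model is nevertheless well suited to pricing. Suppose that prices enter utility linearly with a common coefficient, unit costs are constant and there is a no-purchase option. Then a monopolist's profit is strictly concave in the market shares for every positive definite covariance matrix. Under the network condition, each multiproduct firm's profit is strictly concave in its own shares when rival prices are fixed, and a pure strategy price equilibrium exists for every pattern of ownership. The main tool is a variational formula for the Jacobian of the choice probabilities.

## 1 Introduction

Each agent in a population selects one alternative from $[n]=\{1,\dots,n\}$, where $n\ge2$. A choice model maps the vector $\mu$ of mean utilities to a vector $p(\mu)$ of choice probabilities. Applications to pricing, product lines and transportation depend on how $p$ responds when an alternative is improved or withdrawn. This paper studies that response in the Cross Moment (CMM) model.

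*Notation: Random variables carry a tilde. The vector of ones is $e$, the unit vectors are $e_i$, and $\Delta_{n-1}$ is the unit simplex. The diagonal matrix with diagonal $x$ is $\mathrm{Diag}(x)$, and $\mathrm{diag}(X)$ is the diagonal of $X$. The pseudoinverse is $X^\dagger$, and $\succeq$ is the positive semidefinite order.*

### 1.1 Random Utility Maximization and Substitution

In an additive random utility model there is a random vector $\tilde\xi$, whose distribution does not depend on $\mu$, such that

$$p_j(\mu)=P\big(\tilde\xi_k-\tilde\xi_j\le\mu_j-\mu_k\ \ \forall k\in[n]\big).\tag{1}$$

When $p$ is continuous, the rule for breaking ties is immaterial. Since (1) is a joint distribution function, a smooth model of this kind satisfies

$$\frac{\partial p_j}{\partial\mu_i}\le0,\qquad\frac{\partial^2p_j}{\partial\mu_i\partial\mu_k}\ge0,\qquad\text{for distinct }i,j,k\tag{2}$$

(see McFadden [17]). The first inequality is the *substitution property*. The model is also *regular*: adding an alternative never raises the probability of an existing one. Multinomial Probit (MNP) has these properties for every nonsingular covariance matrix, but its probabilities are generally hard to evaluate. Cotton [7] gives a recent account of the computational methods.

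Mishra, Natarajan, Tao and Teo [18] introduced the CMM model, which uses the distribution that maximizes expected agent utility among those with mean $\mu$ and covariance $\Sigma$. Ahipasaoglu, Li and Natarajan [1] showed that it is a representative agent model with an explicit perturbation function, and used this to compute the probabilities for many alternatives. The maximizing distribution depends on $\mu$, so neither (2) nor regularity is guaranteed.

Representative agent models with separable perturbations are regular (Fudenberg, Iijima and Strzalecki [13]). They may still fail to be random utility models, as Hofbauer and Sandholm [14] showed for the logarithmic perturbation and Kim and Tewari [15] for Tsallis entropy. Feng, Li and Wang [10, 11] showed that nonseparable perturbations can make alternatives complements, and gave criteria for substitution in terms of the perturbation function. We know of no earlier criterion for the CMM model in terms of $\Sigma$. With two alternatives the model reduces to Scarf's bound, which is generated by a single heavy-tailed distribution (Müller and Stoyan [19], Das, Dhara and Natarajan [8]).

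### 1.2 Pricing with Correlated Utilities

A standard approach to multiproduct pricing is to use market shares as the decision variables. The resulting problem is concave for logit (Dong, Kouvelis and Tian [9]). Under suitable conditions it is concave for nested logit (Li and Huh [16]), generalized extreme value models (Zhang, Rusmevichientong and Topaloglu [24]) and separable representative agent models (Yan, Natarajan, Teo and Cheng [23]). None of these models takes an arbitrary covariance matrix as its input.

For competing firms, Caplin and Nalebuff [5] proved that a price equilibrium exists for a class of taste distributions that includes MNP, when each firm sells one product. The multiproduct case is harder, because a firm's profit need not be quasiconcave in its prices. Nocke and Schutz [20] treat it for demand systems with an aggregative structure.

We assume throughout that $\Sigma\succ0$. The contributions and the organization of the paper are as follows.

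(a) In Section 2, we express the Jacobian of the CMM choice probabilities as the value of a quadratic minimization over symmetric matrices with a prescribed diagonal.

(b) In Section 3, we prove the main theorem. Substitution, regularity and a Sudakov–Fernique comparison, each required at all mean utilities, are equivalent to one sign condition on a matrix computed from $\Sigma$. The condition says that the variances of the utility differences are effective resistances.

(c) In Section 4, we show that for $n\ge4$ no choice of $\Sigma$ makes the CMM model an additive random utility model.

(d) In Section 5, we consider pricing with a common linear price coefficient, constant unit costs and a no-purchase option. The monopoly problem is concave in the shares for every $\Sigma$. Under the sign condition, multiproduct firms have unique best responses and a price equilibrium exists.

## 2 The Jacobian of the Cross Moment (CMM) Model

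### 2.1 Cross Moment Model

Let $Z(\mu)$ be the supremum of $\mathbb E\max_i(\mu_i+\tilde\epsilon_i)$ over all $\tilde\epsilon$ with mean zero and covariance $\Sigma$. For $x\in\Delta_{n-1}$, define

$$S(x)=\mathrm{Diag}(x)-xx^T,\qquad T(x)=\Sigma^{1/2}S(x)\Sigma^{1/2},\qquad V(x)=-\mathrm{trace}\,T(x)^{1/2}.$$

We use the following results from [1].

**Theorem 1** (Ahipasaoglu, Li and Natarajan [1, Theorems 1 and 3–6]).

*(a) $Z(\mu)=\max\{\mu^Tx-V(x)\mid x\in\Delta_{n-1}\}$, and $V$ is strongly convex. The unique maximizer $p(\mu)$ is the vector of CMM choice probabilities. The range of $p$ is the relative interior of the simplex.*

*(b) For $x$ in the relative interior, let $B=\Sigma^{1/2}(T(x)^{1/2})^\dagger\Sigma^{1/2}$. Then $x=p(\mu)$ if and only if $\mu+\frac12\mathrm{diag}(B)-Bx$ is a multiple of $e$.*

*(c) At a relative boundary point, the directional derivative of $V$ towards any relative interior point is $-\infty$.*

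On the relative interior, $T(x)$ has the fixed null space spanned by $\Sigma^{-1/2}e$, so $V$ is smooth there. By strong convexity and the implicit function theorem, $p=\nabla Z$ is smooth. Its Jacobian $\nabla^2Z$ is positive semidefinite, with null space spanned by $e$.

For a nonempty assortment $A\subseteq[n]$, let $p^A$ denote the CMM probabilities computed from the means and covariances of the alternatives in $A$. A superscript $A$ has the same meaning on other objects. Define

$$L=\Sigma^{-1}-\frac{\Sigma^{-1}ee^T\Sigma^{-1}}{e^T\Sigma^{-1}e},\qquad\sigma_{ij}^2=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}.\tag{3}$$

The matrix $L$ is positive semidefinite with null space spanned by $e$. Its proper principal submatrices are therefore positive definite.

**Lemma 1.**

*(a) If $e^Tv=0$, then $L\Sigma v=v$. In particular, $\sigma_{ij}^2=(e_i-e_j)^TL^\dagger(e_i-e_j)$.*

*(b) If $A=[n]\setminus\{j\}$, then $L^A_{kl}=L_{kl}-L_{kj}L_{jl}/L_{jj}$.*

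*(c) If the means in $A$ converge to finite limits and the other means tend to $-\infty$, then $p$ converges to $p^A$ evaluated at those limits, extended by zeros.*

**Proof:** (a) The identity follows from (3). It shows that $\Sigma v-L^\dagger v$ is a multiple of $e$, so $v^T\Sigma v=v^TL^\dagger v$.

(b) Take $v$ supported on $A$ with $e^Tv=0$, and put $y=\Sigma v$. Eliminating $y_j$ from $Ly=v$ shows that the Schur complement maps $y_A=\Sigma^Av_A$ to $v_A$. It also annihilates $e$. By (a), $L^A$ has the same two properties, and these vectors span $\Re^A$.

(c) The nonzero eigenvalues of $T(x)$ are those of $\Sigma S(x)$, so $V$ equals $V^A$ on the face of the simplex indexed by $A$. Since $V$ is bounded, comparison with a vertex of this face shows that every limit point of the maximizers lies on the face. The terms $\mu_jx_j$ with $j\notin A$ are eventually nonpositive, so every limit point is optimal on the face. That optimum is unique. ■

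### 2.2 A Matrix Equation for the Choice Probabilities

Let $x$ be any positive vector, not necessarily in the simplex, and let $D=\mathrm{Diag}(x)$. Define

$$Q=Q(x)=D^{1/2}\big(D^{-1/2}LD^{-1/2}\big)^{1/2}D^{1/2}.\tag{4}$$

This is the matrix geometric mean of $D$ and $L$ (see Ando [3]). It is the unique positive semidefinite solution of $QD^{-1}Q=L$, and its null space is spanned by $e$. It is smooth in $x$, because the matrix under the square root has constant rank.

**Lemma 2.** *Let $x=p(\mu)$, $\Pi=I-xe^T$ and $G=\Pi^TB\Pi$. Then*

$$\mu=ce-\tfrac12\mathrm{diag}(G),\qquad GLG=D^{-1}-ee^T,\qquad LG=QD^{-1},\tag{5}$$

*where $c=\mu^Tx-\frac12V(x)$. Moreover, every $\tilde\xi$ with mean zero and finite variances satisfies*

$$\mathbb E\max_i(\mu_i+\tilde\xi_i)\le Z(\mu)+\frac12\sum_{i<j}Q_{ij}\big(\sigma_{ij}^2-\mathrm{Var}(\tilde\xi_i-\tilde\xi_j)\big).\tag{6}$$

**Proof:** We have $G_{kk}=B_{kk}-2(Bx)_k+x^TBx$, so Theorem 1(b) gives the first identity for some scalar $c$. Since $S(x)=\Pi D\Pi^T$, we have $\mathrm{trace}(DG)=\mathrm{trace}(BS(x))=-V(x)$. Multiplying the first identity by $x^T$ then gives the value of $c$.

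The matrix $\Sigma^{1/2}L\Sigma^{1/2}$ is the orthogonal projector onto the range of $T=T(x)$. Hence $BLB=\Sigma^{1/2}T^\dagger\Sigma^{1/2}$. Put $Y=\Sigma^{1/2}\Pi D^{1/2}$, so that $T=YY^T$. The null space of $Y$ is spanned by the unit vector $r=D^{1/2}e$. Using $\Pi L\Pi^T=L$, we get

$$D^{1/2}GLGD^{1/2}=Y^T(YY^T)^\dagger Y=I-rr^T,$$

which is the second identity.

Both $\hat G=D^{1/2}GD^{1/2}$ and $\hat L=D^{-1/2}LD^{-1/2}$ are positive semidefinite and annihilate $r$. On the orthogonal complement of $r$ we have $\hat G\hat L\hat G=I$. Thus $\hat L^{1/2}\hat G=I-rr^T$, which says that $QG=\Pi$. It follows that $LG=QD^{-1}\Pi=QD^{-1}$.

To prove (6), note that $e_k-x=QGe_k$ and $GQG=G$. For every vector $\xi$,

$$\mu_k+\xi_k=\mu_k+x^T\xi+(Ge_k)^TQ\xi\le\mu_k+\tfrac12G_{kk}+x^T\xi+\tfrac12\xi^TQ\xi=c+x^T\xi+\tfrac12\xi^TQ\xi.$$

The columns of $DG$ are orthogonal to $e$, so Lemma 1(a) gives

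$$\mathrm{trace}(Q\Sigma)=\mathrm{trace}(DGL\Sigma)=\mathrm{trace}(DG)=-V(x).$$

Therefore $Z(\mu)=c+\frac12\mathrm{trace}(Q\Sigma)$. Maximize over $k$, take expectations and use $\xi^TQ\xi=-\sum_{i<j}Q_{ij}(\xi_i-\xi_j)^2$. ■

### 2.3 A Variational Formula for the Jacobian

For a positive vector $x$ and $\theta\in\Re^n$, consider the problem

$$\min\big\{4\,\mathrm{trace}(D\Phi Q\Phi)\ \big|\ \Phi=\Phi^T,\ \mathrm{diag}(\Phi)=\theta\big\}.\tag{7}$$

The objective is nonnegative, and vanishes only if every column of $\Phi$ is constant. It is therefore positive definite on symmetric matrices with zero diagonal. Hence (7) has a unique minimizer $\Phi$, which is linear in $\theta$ and is determined by the nonsingular system

$$x_k(\Phi Q)_{kl}+x_l(\Phi Q)_{lk}=0,\qquad\forall k<l.\tag{8}$$

The minimizer does not change when $x$ is multiplied by a positive scalar. Define the matrix $J(x)$ by

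$$(J(x)\theta)_k=4x_k(\Phi Q)_{kk}.\tag{9}$$

If $\Phi_1$ is the minimizer for $\theta_1$, then (8) gives $\theta_1^TJ(x)\theta=4\,\mathrm{trace}(D\Phi Q\Phi_1)$. Thus $J(x)$ is symmetric, and $\theta^TJ(x)\theta$ is the optimal value of (7).

**Theorem 2.**

*(a) For every $\mu$, $\nabla^2Z(\mu)=J(p(\mu))$.*

*(b) The map $J$ is smooth on the positive orthant, and $J(tx)=t^{3/2}J(x)$ for $t>0$. If $x\le y$ componentwise, then $J(x)\preceq J(y)$.*

**Proof:** (a) Move $\mu$ in the direction $\theta$, and denote derivatives by a dot. Put $\Phi=\dot c\,ee^T-\frac12\dot G$. The first identity in (5) gives $\mathrm{diag}(\Phi)=\theta$. Differentiating the second identity, and using the third together with $Le=0$, gives

$$-2\big(\Phi QD^{-1}+D^{-1}Q\Phi\big)=-D^{-1}\dot DD^{-1}.$$

Equivalently, $\dot D=2(D\Phi Q+Q\Phi D)$. The off-diagonal entries of this equation are (8), and the diagonal entries say that $\dot x=J(x)\theta$.

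(b) Smoothness follows from (8) and (9), and homogeneity follows from $Q(tx)=\sqrt t\,Q(x)$. Let $E=\mathrm{Diag}(y)\succeq D$. Then $Q(x)E^{-1}Q(x)\preceq L$, that is,

$$\big(E^{-1/2}Q(x)E^{-1/2}\big)^2\preceq E^{-1/2}LE^{-1/2}.$$

The square root is operator monotone, so $Q(x)\preceq Q(y)$. The objective in (7) is nondecreasing in both $D$ and $Q$, which proves the claim. ■

### 2.4 Rarely Chosen Alternatives

The next lemma describes (7) when one share tends to zero. For an assortment with a single alternative, we take $L=Q=0$ and $\Phi=\theta$.

**Lemma 3.** *Fix $j$ and $\theta$. Let $x_j\to0$ while the other coordinates of $x$ converge to a positive vector $x'$. Let $Q'$ and $\Phi'$ refer to the assortment $[n]\setminus\{j\}$, the vector $x'$ and the restriction of $\theta$. Put $\beta_k=-L_{kj}/L_{jj}$ for $k\ne j$, so that $\sum_k\beta_k=1$. Then, for $k,l\ne j$:*

*(a) $Qe_j/\sqrt{x_j}\to Le_j/\sqrt{L_{jj}}$ and $Q_{kl}\to Q'_{kl}$.*

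*(b) $\Phi_{kl}\to\Phi'_{kl}$ and $\Phi_{kj}\to(\Phi'\beta)_k$.*

*(c) $(J(x)\theta)_j\big/\big(4\sqrt{L_{jj}}\,x_j^{3/2}\big)\to\theta_j-\beta^T\Phi'\beta$.*

The proof is in the Appendix.

## 3 Substitution and Regularity

### 3.1 Characterization

An electrical network on $[n]$ assigns a nonnegative conductance to each pair of nodes. Its Laplacian $L_0$ is the symmetric matrix with zero row sums whose off-diagonal entries are minus the conductances. If the network is connected, the effective resistance between $i$ and $j$ is $(e_i-e_j)^TL_0^\dagger(e_i-e_j)$.

**Theorem 3.** *For $\Sigma\succ0$, the following statements are equivalent.*

*(a) (Substitution) $\partial p_i/\partial\mu_j\le0$ for all $\mu$ and all $i\ne j$.*

*(b) (Regularity) $p_i^A(\mu)\ge p_i^{A'}(\mu)$ for all $\mu$ and all $i\in A\subseteq A'\subseteq[n]$.*

*(c) (Comparison) $\mathbb E\max_i(\mu_i+\tilde\xi_i)\le Z(\mu)$ for all $\mu$, and for every $\tilde\xi$ with mean zero and finite variances such that $\mathrm{Var}(\tilde\xi_i-\tilde\xi_j)\le\sigma_{ij}^2$ for all $i,j$.*

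*(d) $L_{ij}\le0$ for all $i\ne j$.*

*(e) The numbers $\sigma_{ij}^2$ are the effective resistances of a connected electrical network on $[n]$.*

*When these statements hold, the inequality in (a) is strict.*

**Proof:**

*Step 1: (d) and (e) are equivalent.* Under (d), $L$ is a Laplacian. Its network is connected because the null space has dimension one, and Lemma 1(a) gives (e). Conversely, suppose that (e) holds with Laplacian $L_0$. Then $L^\dagger$ and $L_0^\dagger$ annihilate $e$ and define the same quadratic form on all the vectors $e_i-e_j$. By polarization, $L=L_0$.

*Step 2: (d) implies that $Q_{kl}<0$ for all positive $x$ and all $k\ne l$.* We use the classical series argument for square roots of M-matrices (see Alefeld and Schneider [2]). Let $\lambda$ be the largest eigenvalue of $\hat L=D^{-1/2}LD^{-1/2}$, and write $\hat L=\lambda(I-N)$. The matrix $N$ is entrywise nonnegative and irreducible, with eigenvalues in $[0,1]$. The binomial series gives

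$$\hat L^{1/2}=\sqrt\lambda\,\Big(I-\sum_{m\ge1}c_mN^m\Big),\qquad c_m>0.$$

Each off-diagonal entry is positive in some power of $N$, so the claim follows from (4).

*Step 3: (d) implies (a), with strict inequality.* Put $q_{kl}=-Q_{kl}>0$ for $k\ne l$. Since $Qe=0$, equation (8) reads

$$\sum_{m\ne l}\frac{q_{lm}}{x_l}(\Phi_{kl}-\Phi_{km})+\sum_{m\ne k}\frac{q_{km}}{x_k}(\Phi_{kl}-\Phi_{ml})=0.\tag{10}$$

Thus every off-diagonal entry of $\Phi$ is an average, with positive weights, of all the other entries in its row and its column. If the smallest entry of $\Phi$ is off the diagonal, its whole row is therefore constant. So the smallest entry is always attained on the diagonal.

Take $\theta=e_j$. Then $\Phi$ is entrywise nonnegative. Also $\Phi_{ij}>0$ for $i\ne j$, since its column contains $\Phi_{jj}=1$. As $\Phi_{ii}=0$, Theorem 2 and (9) give

$$\frac{\partial p_i}{\partial\mu_j}=-4x_i\sum_{m\ne i}q_{im}\Phi_{im}<0.$$

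*Step 4: (a) implies (b).* By Lemma 1(c), withdrawing an alternative is the limit of lowering its mean to $-\infty$. By (a), lowering it does not decrease any other probability.

*Step 5: (b) implies (d).* Suppose that $L_{ij}>0$ for some $i\ne j$. Choose an inclusion-minimal assortment $A$ that contains $i$ and $j$ and has $L^A_{ij}>0$. For two alternatives the off-diagonal entry is negative, so $A$ contains a third alternative $l$. We work within $A$, and write $L$ for $L^A$.

Let $\beta$ be the coefficients in Lemma 3 for removing $j$ from $A$. Let $\gamma$ be the coefficients for removing $l$ from $A\setminus\{j\}$. Then $\beta_i<0$. By Lemma 1(b) and the minimality of $A$,

$$\beta_i+\beta_l\gamma_i=\frac{L_{il}L_{lj}-L_{ij}L_{ll}}{L_{jj}L_{ll}-L_{jl}^2}=-\frac{L_{ll}\,L^{A\setminus\{l\}}_{ij}}{L_{jj}L_{ll}-L_{jl}^2}\ge0.\tag{11}$$

Take $\theta=e_i$. On $A\setminus\{j,l\}$ there are positive weights for which the minimizer in (7) is arbitrarily close to $e_ie_i^T$. This is exact if $i$ is the only alternative left. Otherwise, let the weight of $i$ tend to zero and apply Lemma 3(b), in which $\Phi'=0$.

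Now add $l$ with a sufficiently small weight. By Lemma 3(b), the minimizer on $A\setminus\{j\}$ can be made arbitrarily close to

$$\Phi^*=e_ie_i^T+\gamma_i(e_ie_l^T+e_le_i^T).$$

By (11), $\beta_i+2\beta_l\gamma_i\ge-\beta_i>0$, and hence

$$\beta^T\Phi^*\beta=\beta_i(\beta_i+2\beta_l\gamma_i)<0.$$

So there is a positive vector $x'$ on $A\setminus\{j\}$ whose minimizer satisfies $\beta^T\Phi'\beta<0$. Rescale $x'$ to sum to one, and choose means for which $p^{A\setminus\{j\}}=x'$.

Let $\mu_j\to-\infty$. Lemmas 1(c) and 3(c) show that $\partial p_i^A/\partial\mu_j=J_{ji}>0$ for all sufficiently negative $\mu_j$. For such $\mu_j$, the probability $p_i^A$ exceeds its limit $p_i^{A\setminus\{j\}}$. This contradicts (b).

*Step 6: (c) and (d) are equivalent.* Step 2 and (6) show that (d) implies (c).

Conversely, suppose that $L_{ij}>0$ for some $i\ne j$. By Lemma 3(a), there is a mean vector $\mu$ such that $Q_{ij}>0$ at $x=p(\mu)$. For small $|s|$, let $V_s$ and $Z_s$ refer to the covariance matrix $\Sigma+s(e_ie_j^T+e_je_i^T)$. This change lowers $\sigma_{ij}^2$ by $2s$ and leaves the variances of all other differences unchanged. By Theorem 1(a) and (6),

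$$\mu^Tx-V_s(x)\le Z_s(\mu)\le Z(\mu)+sQ_{ij},$$

with equality at $s=0$. The left side is smooth in $s$, being defined by the square root of a matrix of constant rank. Its derivative at zero must therefore be $Q_{ij}$. Hence $Z_s(\mu)>Z(\mu)$ for small $s>0$, which contradicts (c). ■

**Remark 1.** Under (d), equation (10) describes the pattern of substitution. Run two independent Markov chains on the alternatives, each jumping from $k$ to $m$ at rate $q_{km}/x_k$. For $\theta=e_j$, the entry $\Phi_{kl}$ is the probability that chains started at $k$ and $l$ first meet at $j$. The rate $-\partial p_i/\partial\mu_j$ is thus $2x_i^2$ times the rate at which two chains standing together at $i$ separate and next meet at $j$.

**Remark 2.** Conditions (d) and (e) are familiar in other settings. They describe simplices without obtuse dihedral angles (Fiedler [12]) and total positivity of Hüsler–Reiss distributions (Röttger, Engelke and Zwiernik [22]). The new content of Theorem 3 is their equivalence with (a), (b) and (c).

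**Remark 3.** For normal vectors, the analogue of (c) is the Sudakov–Fernique inequality, which holds for every covariance matrix (see Chatterjee [6]). As an instance of (c), take $\Sigma_{kl}=\min(t_k,t_l)$ with $0<t_1<\dots<t_n$, whose network is a path. Among centered processes with $\mathbb E(\tilde\xi_k-\tilde\xi_l)^2\le|t_k-t_l|$, the supremum of the expected maximum is then unchanged if we require equality, that is, orthogonal increments. The qualitative link between these two classes belongs to the theory of orthogonal series of Paszkiewicz [21] and Bednorz [4]. Here the suprema agree exactly.

### 3.2 Examples

Condition (d) can be checked with one matrix inversion. By Lemma 1(b), it passes to every assortment. It leaves $n(n-1)/2$ free conductances, as many parameters as there are variances $\sigma_{ij}^2$.

**Example 1** (Uncorrelated and autoregressive utilities). By (3), condition (d) holds whenever $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. This includes all diagonal covariance matrices, and $\Sigma_{ij}=\rho^{|i-j|}$ for $0\le\rho<1$.

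**Example 2** (Nested utilities). Let the alternatives be the leaves of a tree. Let each random utility be the sum of uncorrelated edge terms, with positive variances, along the path from the root. Then $\sigma_{ij}^2$ is the resistance between two leaves when each edge has resistance equal to its variance. Eliminating the internal nodes gives a network on the leaves with the same effective resistances, so (e) holds.

**Example 3** (Overlapping routes). A trip has two stages, each with two parallel links. The links have uncorrelated errors of unit variance, and each of the four routes has a further uncorrelated error of variance $\tau^2>0$. On the orthogonal complement of $e$, the eigenvalues of $\Sigma$ are $\tau^2+2$, $\tau^2+2$ and $\tau^2$. For two routes sharing a link, $L_{ij}=-1/(4\tau^2)$. For two disjoint routes,

$$L_{ij}=\frac14\Big(\frac1{\tau^2}-\frac2{\tau^2+2}\Big).$$

The CMM model is therefore regular if and only if $\tau^2\ge2$.

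**Example 4** (Complements at equal shares). Violations are not confined to small probabilities. Let $\Sigma=2I+35bb^T$ with $b=(1,0,-1)^T$. At $x=e/3$ and $\theta=e_1$,

$$Q=\frac1{12\sqrt6}\begin{pmatrix}3&-4&1\\-4&8&-4\\1&-4&3\end{pmatrix},\qquad\Phi=\frac1{10}\begin{pmatrix}10&4&1\\4&0&0\\1&0&0\end{pmatrix}.$$

Hence $\partial p_3/\partial\mu_1=1/(90\sqrt6)>0$.

## 4 Comparison with Random Utility Models

Theorem 3 rules out a random utility representation when (d) fails. We now show that with four or more alternatives there is none even when (d) holds. The representing distribution is not required to have covariance $\Sigma$, or any finite moments.

**Theorem 4.** *Let $n\ge4$ and $\Sigma\succ0$. There is no random vector $\tilde\xi$ for which the CMM choice probabilities satisfy (1) for all $\mu$.*

**Proof:** Suppose that such a vector exists. By Lemma 1(c), the representation passes to every assortment, so we may take $n=4$. The inequalities (2) hold, and Theorem 3 shows that $L$ is the Laplacian of a connected network.

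Some node of this network has at least two neighbors. Label it 4, label two of its neighbors 1 and 2, and label the remaining node 3. Let $\beta$ be the coefficients for removing node 4, and let primes refer to the assortment $\{1,2,3\}$. Then $\beta_1,\beta_2>0$, and Lemma 1(b) gives $L'_{12}<0$.

For $\mu'=(\mu_1,\mu_2,\mu_3)$, define $\delta(\mu')=\beta^T\Phi'\beta$, where $\Phi'$ is the minimizer for $\theta=e_3$ at $x'=p'(\mu')$. We show that $\delta$ must have a limit as $x'\to e_3$, and then that it has none.

*Step 1: The limit must exist.* Fix $\mu'$ and let $\mu_4\to-\infty$. Lemma 3(c) with $\theta=e_4$ gives

$$\frac{\partial}{\partial\mu_4}\,p_4^{-1/2}\to-2\sqrt{L_{44}},\qquad\text{and hence}\qquad|\mu_4|\sqrt{p_4}\to\frac1{2\sqrt{L_{44}}}.$$

The same lemma with $\theta=e_3$ now gives

$$\delta(\mu')=\lim_{\mu_4\to-\infty}\Big(-2L_{44}|\mu_4|^3\,\frac{\partial p_4}{\partial\mu_3}\Big).$$

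By the second inequality in (2), $\delta$ is nonincreasing in both $\mu_1$ and $\mu_2$. With $\mu_3=0$, it therefore converges to its supremum as $\mu_1$ and $\mu_2$ tend to $-\infty$, at any relative rate. By Lemma 1(c), $x'\to e_3$ forces $\mu_1-\mu_3$ and $\mu_2-\mu_3$ to tend to $-\infty$. So $\delta$ has the same limit along every sequence with $x'\to e_3$.

*Step 2: The limit does not exist.* Fix $s>0$, and take $x'$ proportional to $(ts^2,t,1)$ with $t\to0$. By scale invariance we may compute with this unnormalized vector. The matrix $\Psi=ee^T-\Phi'$ is the minimizer for $\theta=(1,1,0)^T$, and $\delta=1-\beta^T\Psi\beta$.

Let $\Lambda\succ0$ and $\sqrt t\,W_t$ be the upper left $2\times2$ blocks of $L'$ and $Q'$, respectively. Put $R=\mathrm{Diag}(s^{-2},1)$. Since $Q'e=0$, the equation defining $Q'$ gives

$$W_t(R+t\,ee^T)W_t=\Lambda.$$

Hence $W_t$ converges to the positive definite solution $W$ of $WRW=\Lambda$.

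In (8), divide the equations for the pairs $(1,3)$ and $(2,3)$ by $t^{1/2}$, and the equation for $(1,2)$ by $t^{3/2}$. In the limit, the first two become $(\Psi_{13},\Psi_{23})W=0$, so these entries vanish. The third then becomes

$$s^2(W_{12}+\Psi_{12}W_{22})+(\Psi_{12}W_{11}+W_{12})=0.$$

The limiting system is nonsingular, so the solutions converge to its solution.

Put $\kappa=\mathrm{trace}(RW)$. Then $W_{11}+s^2W_{22}=s^2\kappa$ and $\Lambda_{12}=\kappa W_{12}$. Since $(RW)^2=R\Lambda$ and the matrices are $2\times2$, we also have $\kappa^2=\mathrm{trace}(R\Lambda)+2\sqrt{\det(R\Lambda)}$. Therefore

$$\Psi_{12}\to\psi(s)=\frac{-\Lambda_{12}(1+s^2)}{\Lambda_{11}+2s\sqrt{\det\Lambda}+s^2\Lambda_{22}},\qquad\delta\to1-\beta_1^2-\beta_2^2-2\beta_1\beta_2\,\psi(s).$$

The numerator of $\psi$ is nonzero and has no linear term, whereas the denominator has one. Thus $\psi$ is not constant. Since $\beta_1\beta_2>0$, this contradicts Step 1. ■

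## 5 Pricing and Price Competition

Let alternative $n$ be the no-purchase option, and partition the products $1,\dots,n-1$ among firms. Unit costs are constant, and prices enter utility linearly with a common coefficient, which we normalize to one. Writing $\eta_i$ for price minus unit cost, the mean utilities are

$$\mu=a-\eta,\qquad\eta_n=0,$$

for a given vector $a$. A firm that owns the set of products $F$ earns $\pi_F=\sum_{i\in F}\eta_ip_i(a-\eta)$.

### 5.1 Concavity in the Market Shares

**Theorem 5.** *Let $\Sigma\succ0$, and fix the markups of the products outside $F$. The map from $\eta_F$ to the shares $x_F$ is a diffeomorphism from $\Re^F$ onto $X_F=\{x_F>0\mid e^Tx_F<1\}$. The profit $\pi_F$ is strictly concave in $x_F$ in each of the following cases:*

*(i) $F$ contains all the products.*

*(ii) $F$ is arbitrary and $\Sigma$ satisfies the conditions of Theorem 3.*

*In case (i) there is a unique optimal price vector, and it is the only stationary point of the profit.*

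**Proof:** As a function of $\mu_F$, $Z$ has the positive definite Hessian $J_{FF}$ and differs from $\max(0,\max_{i\in F}\mu_i)$ by a bounded amount. For each $y\in X_F$, the function $Z-y^T\mu_F$ is therefore coercive and has a unique stationary point. This proves the first claim.

Move $x_F$ along a line with velocity $v\ne0$, keeping the means outside $F$ fixed. Put $\theta=\dot\mu$. This vector is supported on $F$, and $(J\theta)_F=v$. Differentiating again gives

$$(J\ddot\mu)_F=-\big(\nabla^3Z[\theta,\theta,\cdot\,]\big)_F.$$

Let $m$ be the vector supported on $F$ with $(Jm)_F=x_F$. Since $\pi_F=x_F^T(a_F-\mu_F)$,

$$\ddot\pi_F=-2\theta^TJ\theta-m^TJ\ddot\mu=-2\theta^TJ\theta+\nabla^3Z[\theta,\theta,m].$$

Define $h(y)=\theta^TJ(y)\theta$ on the positive orthant, and put $w=Jm$. By Theorem 2(a) and the chain rule, $\nabla^3Z[\theta,\theta,m]=w^T\nabla h(x)$. By Theorem 2(b) and Euler's identity,

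$$\nabla h(x)\ge0,\qquad x^T\nabla h(x)=\tfrac32h(x).$$

Consequently, if $w\le x$, then

$$\ddot\pi_F\le-\tfrac12\theta^TJ\theta<0.\tag{13}$$

It remains to check that $w\le x$. On $F$ we have $w=x$. In case (i), the only other coordinate is $w_n=-e^Tx_F<0$. In case (ii), the off-diagonal entries of $J$ are nonpositive. The positive definite matrix $J_{FF}$ then has a nonnegative inverse, so $m\ge0$. Hence $w_k\le0$ for all $k\notin F$. This proves strict concavity.

In case (i), the full vector $x$ moves along a line in the simplex, and $\ddot V=\theta^TJ\theta$. By (13), the function $\pi_F+V/2$ is concave on the relative interior. Take its upper semicontinuous extension to the simplex, allowing the value $-\infty$, and subtract $V/2$. This extends $\pi_F$, and the extension attains a finite maximum.

Suppose that the maximum is on the boundary. Along a segment towards the interior, the concave part has slope bounded below, while $-V/2$ has slope $+\infty$ by Theorem 1(c). This is impossible, so the maximum is interior. Strict concavity makes it the only stationary point. ■

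**Remark 4.** By (5), the monopolist's objective is

$$\pi(x)=a^Tx-a_n-\tfrac12V(x)-\tfrac12G_{nn}(x),$$

and the optimal means follow from $\mu_i=a_n+\frac12(G_{nn}-G_{ii})$. The problem remains convex under linear constraints on the shares, such as capacities. No choice probability has to be computed in an inner loop.

### 5.2 Existence of a Price Equilibrium

**Theorem 6.** *Suppose that $\Sigma\succ0$ satisfies the conditions of Theorem 3. For every $a$ and every partition of the products among firms, each firm has a unique best response to any rival prices. The pricing game has a pure strategy Nash equilibrium, in which all markups are finite and positive.*

**Proof:** Allow the value $\eta_i=\infty$, meaning that product $i$ is withdrawn. By Lemma 1(c), the probabilities are continuous on $[0,\infty]^{n-1}$.

With two alternatives, $V(x)=-\sigma_{12}\sqrt{x_1x_2}$. Solving this case and using regularity, we obtain for $d=\mu_n-\mu_i>0$ that

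$$p_i\le p_i^{\{i,n\}}=\frac12\Big(1-\frac d{\sqrt{d^2+\sigma_{in}^2}}\Big)\le\frac{\sigma_{in}^2}{4d^2}.$$

Hence $\eta_ip_i\to0$ as $\eta_i\to\infty$, uniformly in the other markups. With the convention $\infty\cdot0=0$, every profit function is continuous on this compact set.

Fix the rival markups, some of which may be infinite. The profit $\pi_F$ attains a maximum on $[0,\infty]^F$. We claim that every maximizer is finite. If $\eta_j=\infty$, reintroduce $j$ at a positive markup larger than all the finite markups of the firm. It obtains a share $p_j>0$. By regularity no other alternative gains share, so the firm's other products lose at most $p_j$ in total. The profit strictly increases, which proves the claim.

By substitution, raising negative markups to zero does not reduce the profit. Every maximizer on $[0,\infty]^F$ is thus a maximizer on $\Re^F$. The assortment of alternatives that have not been withdrawn satisfies condition (d) of Theorem 3, by Lemma 1(b). Theorem 5 therefore shows that the maximizer is unique.

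By Berge's maximum theorem, the best responses define a continuous map of $[0,\infty]^{n-1}$ to itself. This set is homeomorphic to a cube, so Brouwer's theorem gives a fixed point. The fixed point is finite and is a Nash equilibrium. Finally, the first order condition of firm $F$ is $J_{FF}\eta_F=x_F$. The matrix $J_{FF}^{-1}$ is nonnegative with a positive diagonal, so $\eta_F>0$. ■

## 6 Conclusion

For positive definite covariance matrices, a single sign test decides whether the CMM model has substitution and regularity at all mean utilities. The test is passed by uncorrelated, nested and positively autoregressive utilities, and can fail in a network with four routes. With four or more alternatives the model is never an additive random utility model. It nonetheless gives a convex monopoly pricing problem for every such covariance matrix, and a multiproduct price equilibrium whenever the test is passed.

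Two questions are left open. For three alternatives, the sign condition is necessary for an additive random utility representation, but we have not determined whether it is sufficient. We have also not determined whether the equilibrium in Theorem 6 is unique.

## Appendix

**Proof** [Lemma 3]

(a) The equation $QD^{-1}Q=L$ can be written as

$$\sum_k\frac{(Qe_k)(Qe_k)^T}{x_k}=L.$$

The vectors $Qe_k/\sqrt{x_k}$ are therefore bounded. Consider a subsequence along which $Qe_j/\sqrt{x_j}\to w$ and $Q\to Q^0$. Then $w_j\ge0$, and $Q^0$ is positive semidefinite with zero $j$th row and column. In the limit,

$$ww^T+\sum_{k\ne j}\frac{(Q^0e_k)(Q^0e_k)^T}{x'_k}=L.$$

Column $j$ of this equation is $w_jw=Le_j$, so $w=Le_j/\sqrt{L_{jj}}$. By Lemma 1(b), the remaining block is the equation that defines $Q'$. Its positive semidefinite solution is unique, so all subsequences have the stated limits.

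(b) Regard (8) as a square linear system in the off-diagonal entries of $\Phi$. Divide the equation for each pair $\{k,j\}$ by $\sqrt{x_j}$. By (a), the coefficients of this equation converge to those of

$$x'_k\sqrt{L_{jj}}\,\Big(\Phi_{kj}-\sum_{m\ne j}\Phi_{km}\beta_m\Big)=0.$$

The equations for pairs that do not contain $j$ converge to the system (8) for $Q'$ and $x'$. The limiting system is block triangular and nonsingular, with the solution given in the statement. Hence the solutions converge to it.

(c) By (9), (a) and (b),

$$\frac{(J(x)\theta)_j}{4x_j^{3/2}}=\sum_m\Phi_{jm}\frac{Q_{mj}}{\sqrt{x_j}}\ \to\ \sqrt{L_{jj}}\,\Big(\theta_j-\sum_{m\ne j}\beta_m(\Phi'\beta)_m\Big).\qquad■$$
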